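\documentclass[oribibl]{llncs}
\usepackage{times}
\usepackage{amssymb,amsmath,bm}
\usepackage{enumerate}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\AF}{\textit{AF}}
\begin{document}

\title{Uniqueness and Error Bounds for the Categoriser Function on Finitary Frameworks and Their Attack Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The categoriser function ranks arguments by solving a system of non-linear equations. Pu, Luo, Zhang and Luo proved that in a finite framework the solution is unique and is reached by iteration. We study finitary frameworks, where each argument has finitely many attackers, and show that uniqueness and speed of convergence are controlled by one quantity, the horizon $\delta_k(x)$ of an argument $x$. After $k$ iterations, the initial vector affects the value of $x$ by at most $1/\cosh\delta_k(x)$. Conversely, on some attack tree of $x$, obtained by unfolding the framework and deleting branches, the effect is at least $\frac{4}{27}e^{-2\delta_k(x)}$. Both exponents are optimal. It follows that all attack trees of $x$ have a unique solution if and only if $\delta_k(x)\to\infty$. Finally, we determine exactly which bounds on the number of attack chains of length $k$ force uniqueness in finitary frameworks: $C^k(k!)^2$ does, and $(k!)^{2+\eta}$ does not for any $\eta>0$.
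\end{abstract}

\section{Introduction}
Abstract argumentation \cite{dung} represents a debate by a set of arguments and a relation of attack. The set may be infinite, as happens when arguments are generated from a knowledge base. The usual assumption is then that the framework is \emph{finitary}, i.e., that every argument has finitely many attackers \cite{dung,andrews}.

Ranking-based semantics \cite{amgoud13} order arguments by strength, and a standard source of strength values is the categoriser function. It was defined on finite trees of arguments \cite{besnard}, and it becomes a system of equations in the presence of cycles \cite{cayrol}. The main theorem of Pu, Luo, Zhang and Luo \cite[Thm~2]{pu} says that, in a finite framework, this system has exactly one solution, to which the fixed-point iteration converges from every starting point. Their estimate guarantees accuracy $\epsilon$ after on the order of $\Delta\ln(1/\epsilon)$ iterations, where $\Delta$ is the largest number of attackers of an argument. The theorem was later extended to weighted arguments \cite{amgoud22} and to monotone homogeneous aggregation of attackers \cite{libman}, again for finite frameworks.

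More is known outside argumentation, because on a tree the categoriser equations are the recursion of the monomer--dimer model. Bayati et al.\ \cite{bayati} obtained a contraction factor $1-\Theta(1/\sqrt\Delta)$ per step. Sinclair et al.\ \cite{sinclair} replaced $\Delta$ by the exponential growth rate of the tree and found the optimal factor. The recursion is known to converge on trees of at most exponential growth \cite[Prop.~5]{bls}; see also \cite{alberici}. If the number of attackers depends only on the depth, it is a continued fraction, and the Seidel--Stern theorem \cite{wall} decides its convergence. In particular, uniqueness can fail on infinite trees. For the related problem of self-adjointness of operators on graphs, there are sufficient conditions in terms of cuts or metric completeness \cite{bls,huang,baloudi}, and a threshold at $\alpha=2$ for trees with $\lfloor k^\alpha\rfloor$ children at depth $k$ \cite{golenia}. These results leave two questions. Which feature of an arbitrary, irregular attack graph controls the iteration? How far does the uniqueness theorem extend?

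In this paper, we attach to each argument $x$ of a finitary framework a non-decreasing sequence $\delta_k(x)$, called its horizon, and prove the following.
\begin{itemize}
\item Any two $k$-th iterates differ at $x$ by at most $\sech\delta_k(x)\le 2e^{-\delta_k(x)}$. No bound on degrees or on growth is assumed (Theorem~\ref{thm:upper}).
\item On some attack tree of $x$, two $k$-th iterates differ at the root by at least $\frac4{27}e^{-2\delta_k(x)}$ (Theorem~\ref{thm:lower}). Neither exponent can be improved (Proposition~\ref{prop:optimal}).
\item The conclusion of \cite[Thm~2]{pu} holds whenever all horizons tend to infinity. It holds for all attack trees of $x$ if and only if $\delta_k(x)\to\infty$ (Theorem~\ref{thm:unique}).
\item A bound $M_k\ge1$ on the number of attack chains of each length $k$ forces a unique value at $x$ if and only if $\sum_k\sup_{j\ge k}M_j^{-1/(2j)}=\infty$ (Theorem~\ref{thm:threshold}).
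\end{itemize}
To our knowledge, the two-sided estimate, the characterisation and the threshold for arbitrary finitary frameworks are new, also for the monomer--dimer recursion. The converses in the second and third items concern attack trees. A framework with bounded horizons may itself have a unique solution (Remark~\ref{rem:single}).

Section~2 fixes the notation. Section~3 introduces the horizon and proves the error bounds and the uniqueness criterion. Section~4 relates the horizon to the number of attack chains, and Section~5 concludes.

\section{Preliminaries}

\subsection{Finitary frameworks and attack trees}
\begin{definition}[Finitary Framework]
An argumentation framework $\AF=\left<\X,\R\right>$ consists of a set $\X$, possibly infinite, and a relation $\R\subseteq\X\times\X$. The set of attackers of $x$ is $\R^-(x)=\{y:(y,x)\in\R\}$. The framework is finitary if $\R^-(x)$ is finite for every $x$.
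\end{definition}

An \emph{attack chain} of length $k$ to $x$ is a sequence $(x_0,\dots,x_k)$ with $x_0=x$ and $x_j\in\R^-(x_{j-1})$ for $1\le j\le k$. Repetitions are allowed. We write $W_k(x)$ for the number of these chains.

\begin{definition}[Attack Tree]
An attack tree of $x$ is a set $T$ of attack chains to $x$ that contains the root $o=(x)$ and every non-empty prefix of each of its members. It is regarded as a framework in which $(x_0,\dots,x_k,x_{k+1})$ attacks $(x_0,\dots,x_k)$. The depth of a node is its length as a chain.
\end{definition}

An attack tree thus records a debate about $x$ in which some of the available counter-arguments are raised at each turn. If $\AF$ is itself a tree with root $x$, the attack trees of $x$ are just its subtrees containing $x$. Quantities computed in $T$ carry the superscript $T$.

\subsection{Categoriser valuation and its envelopes}
For a finitary framework, define $\bm F:[0,1]^\X\to[0,1]^\X$ by
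\begin{equation}
\bm F(\bm v)(x)=\frac1{1+\sum_{y\in\R^-(x)}\bm v(y)} .
\end{equation}
A \emph{valuation} is a fixed point of $\bm F$, and it ranks the arguments by their values. A \emph{$k$-th iterate} is a vector $\bm F^k(\bm v)$ with $\bm v\in[0,1]^\X$.

\begin{definition}[Well-posedness]
A finitary framework is well-posed if it has exactly one valuation $\bm v^*$, and $\bm F^k(\bm v)\to\bm v^*$ pointwise for every $\bm v\in[0,1]^\X$.
\end{definition}

In these terms, \cite[Thm~2]{pu} states that finite frameworks are well-posed.

\begin{remark}
Beyond finitary frameworks even existence fails, with the convention $1/\infty=0$. Let $\X=\mathbb N$, and let $j$ attack $i$ when $j>i$. A valuation with finite sum would have $\bm v(i)\to1$, and one with infinite sum would vanish identically. Both are absurd.
\end{remark}

Following \cite{pu}, we enclose the iterates between two \emph{envelopes}:
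\[
l_0=\mathbf 0,\qquad h_0=\mathbf 1,\qquad l_{k+1}=\bm F(h_k),\qquad h_{k+1}=\bm F(l_k).
\]
Their difference $g_k=h_k-l_k$ is the \emph{gap}. Subtracting the two fractions gives
\begin{equation}\label{eq:gap}
g_{k+1}(x)=h_{k+1}(x)\,l_{k+1}(x)\sum_{y\in\R^-(x)}g_k(y).
\end{equation}

\begin{lemma}\label{lem:env}
In a finitary framework, $l_k\le l_{k+1}\le h_{k+1}\le h_k$, and every $k$-th iterate and every valuation lies between $l_k$ and $h_k$. The pointwise limits satisfy $l_\infty=\bm F(h_\infty)$ and $h_\infty=\bm F(l_\infty)$. The framework is well-posed if and only if $g_k\to0$ pointwise.
\end{lemma}
\begin{proof}
The inequalities follow by induction, since $\bm F$ reverses order. We may pass to the limit because each coordinate of $\bm F$ is a continuous function of finitely many variables. If $g_k\to0$, then $l_\infty=h_\infty$ is a valuation, and all iterates and valuations are squeezed to it. The converse holds because $\{l_k,h_k\}=\{\bm F^k(\mathbf 0),\bm F^k(\mathbf 1)\}$. \qed
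\end{proof}

So $g_k(x)$ is exactly the largest difference at $x$ between two $k$-th iterates, and it bounds the error of each of them. In an attack tree, $g_k^T(o)$ depends only on the nodes of depth at most $k$.

\section{Categoriser valuation with the horizon function}

\subsection{The horizon of an argument}
Put $c(t)=2\cosh t-2=4\sinh^2(t/2)$ for $t>0$, and $c(t)=0$ for $-\infty\le t\le0$. Note that
\begin{equation}\label{eq:clambda}
c(\ln\lambda)=(\lambda-1)^2/\lambda\qquad(\lambda\ge1).
\end{equation}
For $d>0$, let $\theta(d)=2\arsinh\big(1/(2\sqrt d)\big)$ be the solution of $c(t)=1/d$, and write $\theta_1=\theta(1)=0.9624\ldots$ On $(0,\infty)$, the function $\ln c$ is concave and $c(t)/t^2$ increases from $1$. Hence
\begin{equation}\label{eq:theta}
t^2\le c(t)\le (t/\theta_1)^2\quad(0\le t\le\theta_1),\qquad
\frac{\theta_1}{\sqrt d}\le\theta(d)\le\frac1{\sqrt d}\quad(d\ge1).
\end{equation}

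\begin{definition}[Horizon]
In a finitary framework, let $\delta_0(x)=0$ for every $x$. If some attacker $y$ of $x$ has $\delta_k(y)<\infty$, let $\delta_{k+1}(x)$ be the solution $t$ of
\begin{equation}\label{eq:horizon}
\sum_{y\in\R^-(x)}c\big(t-\delta_k(y)\big)=1 .
\end{equation}
Otherwise let $\delta_{k+1}(x)=\infty$. Finally, let $\delta(x)=\sup_k\delta_k(x)$.
\end{definition}

The solution exists and is unique: the left side of \eqref{eq:horizon} is continuous, vanishes up to $\min_y\delta_k(y)$, and then increases strictly to infinity. One may read $\delta_k(x)$ as a distance from $x$ to the arguments $k$ attacks away, where every argument has a unit budget and pays $c(s)$ to give length $s$ to an attack on it. Budgets of this kind are familiar from Davies' heat kernel estimates \cite{davies} and from intrinsic metrics on graphs \cite{huang}.

\begin{lemma}\label{lem:horizon}
In a finitary framework, the following hold for all $k\ge0$.
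\begin{enumerate}[{\rm(i)}]
\item $\delta_k(x)\le\delta_{k+1}(x)$, and $\delta_k(x)=\infty$ if and only if $W_k(x)=0$.
\item If $x$ has $d\ge1$ attackers and $\mu=\min_{y\in\R^-(x)}\delta_k(y)$, then $\mu+\theta(d)\le\delta_{k+1}(x)\le\mu+\theta_1$. In particular, $\delta(x)=\infty$ implies $\delta(y)=\infty$ for every attacker $y$ of $x$.
\item If $z=(x_0,\dots,x_j)$ is a node of an attack tree $T$, then $\delta_k^T(z)\ge\delta_k(x_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The solution of \eqref{eq:horizon} does not decrease when terms are deleted or the numbers $\delta_k(y)$ are increased. This gives the first part of (i), and also (iii), by induction on $k$. The second part of (i) is an induction on the definition. Part (ii) is trivial if $\mu=\infty$. Otherwise, the largest term of \eqref{eq:horizon} is $c(t-\mu)$, and it lies between $1/d$ and $1$. \qed
\end{proof}

\subsection{Two-sided error bounds for the iteration}
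The upper bound rests on the following inequality.

\begin{lemma}\label{lem:cosh}
Let $s,t\ge0$ be real and $0\le l\le h\le1$. If $(h-l)\cosh s\le h+l-hl$, then
\begin{equation}\label{eq:cosh}
(h-l)\cosh t\le h+l+c(t-s).
\end{equation}
\end{lemma}
\begin{proof}
This is immediate for $t\le s$, so let $t>s$. The numbers $\alpha=\cosh s+1-h$ and $\beta=\cosh s-1+l$ are non-negative, and
\[
\alpha\beta=\sinh^2s+(h+l-hl)-(h-l)\cosh s\ge\sinh^2s .
\]
By the inequality of arithmetic and geometric means,
\[
(\cosh t-1)\alpha+(\cosh t+1)\beta\ge2\sinh t\sinh s .
\]
The left side equals $2\cosh t\cosh s-2-(h-l)\cosh t+h+l$. Since $\cosh t\cosh s-\sinh t\sinh s=\cosh(t-s)$, this is \eqref{eq:cosh}. \qed
\end{proof}

\begin{theorem}[Error of categoriser iteration]\label{thm:upper}
For every argument $x$ of a finitary framework and every $k\ge0$,
\begin{equation}\label{eq:upper}
g_k(x)\le\sech\delta_k(x)\qquad\text{and}\qquad\frac{l_k(x)}{h_k(x)}\ge\tanh^2\frac{\delta_k(x)}2 ,
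\end{equation}
where $\sech\infty=0$ and $\tanh\infty=1$.
\end{theorem}
\begin{proof}
If $\delta_k(x)=\infty$, then $g_k(x)=0$ by \eqref{eq:gap} and induction. For $\delta_k(x)<\infty$, we prove by induction on $k$ that
\begin{equation}\label{eq:inv}
g_k(x)\cosh\delta_k(x)\le h_k(x)+l_k(x)-h_k(x)l_k(x).
\end{equation}
For $k=0$ both sides equal $1$. Suppose that $t=\delta_{k+1}(x)<\infty$. Every attacker $y$ of $x$ satisfies
\begin{equation}\label{eq:each}
(\cosh t-1)\,h_k(y)\le(\cosh t+1)\,l_k(y)+c\big(t-\delta_k(y)\big).
\end{equation}
This follows from the induction hypothesis and Lemma~\ref{lem:cosh} if $\delta_k(y)<\infty$, and from $h_k(y)=l_k(y)$ otherwise. Let $H$ and $L$ be the sums of $h_k$ and $l_k$ over $\R^-(x)$. Summing \eqref{eq:each} and using \eqref{eq:horizon}, we get
\begin{equation}\label{eq:sum}
(H-L)\cosh t\le1+H+L .
\end{equation}
Now $h_{k+1}(x)=1/(1+L)$ and $l_{k+1}(x)=1/(1+H)$. Dividing \eqref{eq:sum} by $(1+H)(1+L)$ therefore gives \eqref{eq:inv} for $k+1$.

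The right side of \eqref{eq:inv} is at most $1$, which proves the first bound. It is also at most $h_k(x)+l_k(x)$. This proves the second, as $(\cosh t-1)/(\cosh t+1)=\tanh^2(t/2)$. \qed
\end{proof}

The ratio $(h-l)/(h+l-hl)$ behind \eqref{eq:inv} equals $\tanh(\phi(h)-\phi(l))$, where $\phi(v)=\frac12\ln\frac v{2-v}$ is the potential of Sinclair et al.\ \cite{sinclair}. As $\phi$ is unbounded near $0$, a linear contraction estimate for $\phi$ carries a prefactor that depends on the degrees. The non-linear invariant \eqref{eq:inv} has no such factor.

Next we show that the horizon also gives a lower bound. The proof selects the attackers of each node so that it keeps a large relative gap and remains strong enough to influence the node it attacks.

\begin{theorem}[Lower bound on attack trees]\label{thm:lower}
Let $x$ be an argument of a finitary framework with $\delta_k(x)<\infty$. Then $x$ has an attack tree $T$ of depth at most $k$ with
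\[
g_k^T(o)\ge\tfrac4{27}\,e^{-2\delta_k(x)} .
\]
\end{theorem}
\begin{proof}
We prove the following by induction on $k$. Whenever $\delta_k(x)<\infty$ and $\lambda>1$, there is an attack tree $T$ of $x$, of depth at most $k$, whose root values $g=g_k^T(o)$ and $h=h_k^T(o)$ satisfy
\begin{equation}\label{eq:claim}
\lambda^2e^{2\delta_k(x)}g-h\ge(\lambda-1)^2/\lambda .
\end{equation}
The theorem follows by taking $\lambda=3$. For $k=0$, take the root alone. Then $g=h=1$, and $\lambda^2-1\ge(\lambda-1)^2/\lambda$.

Let $t=\delta_{k+1}(x)<\infty$. List the attackers $y_1,\dots,y_r$ of $x$ with $\delta_k(y_i)<t$, and put $\lambda_i=e^{t-\delta_k(y_i)}>1$ and $c_i=(\lambda_i-1)^2/\lambda_i$. By \eqref{eq:clambda} and \eqref{eq:horizon}, $\sum_ic_i=1$. The induction hypothesis for $y_i$ and $\lambda_i$ provides an attack tree $T_i$ of $y_i$ whose gap $\hat g_i$ and upper envelope $\hat h_i$, taken at the root at step $k$, satisfy
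\begin{equation}\label{eq:child}
e^{2t}\hat g_i\ge\hat h_i+c_i .
\end{equation}
For $1\le j\le r$, form the attack tree $S_j$ of $x$ by attaching $T_1,\dots,T_j$ to the root. At step $k+1$, the lower envelope at its root is
\[
p_j=1/(1+\hat h_1+\dots+\hat h_j).
\]
Let $g$ and $h$ be the gap and upper envelope there. Then $h\ge p_j$, and $g=hp_j\sum_{i\le j}\hat g_i$ by \eqref{eq:gap}. So \eqref{eq:child} yields
\begin{equation}\label{eq:ratio}
e^{2t}g/h\ge1-p_j\ \text{ for every }j,\qquad e^{2t}g/h\ge1\ \text{ for }j=r .
\end{equation}
Given $\lambda>1$, we must find $j$ with $h\,(\lambda^2e^{2t}g/h-1)\ge(\lambda-1)^2/\lambda$.

If $p_r\ge(\lambda-1)/\lambda$, take $j=r$. By \eqref{eq:ratio}, the left side is at least $(\lambda-1)(\lambda^2-1)/\lambda$, which suffices.

Otherwise put $p_0=1$, and take the least $j$ with $p_j<(\lambda-1)/\lambda$. Then $j\ge1$. Since $\hat h_j\le1$,
\[
\frac1{p_j}\le\frac1{p_{j-1}}+1\le\frac\lambda{\lambda-1}+1\le\frac{\lambda^2}{\lambda-1}.
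\]
Thus $p=p_j$ lies between $(\lambda-1)/\lambda^2$ and $(\lambda-1)/\lambda$. In particular, $\lambda^2(1-p)-1\ge\lambda-1>0$. By \eqref{eq:ratio} and $h\ge p$, the left side is at least
\[
p\big(\lambda^2(1-p)-1\big)=\frac{(\lambda-1)^2}\lambda+(\lambda-1-\lambda p)\Big(\lambda p-\frac{\lambda-1}\lambda\Big).
\]
Both factors of the last product are non-negative, and the induction is complete. \qed
\end{proof}

Let $G_k(x)$ be the maximum of $g_k^T(o)$ over the attack trees of $x$. The tree of all attack chains shows that $G_k(x)\ge g_k(x)$. Theorems~\ref{thm:upper} and~\ref{thm:lower}, with Lemma~\ref{lem:horizon}(iii), give
\begin{equation}\label{eq:two}
\tfrac4{27}\,e^{-2\delta_k(x)}\le G_k(x)\le2e^{-\delta_k(x)} .
\end{equation}
We test these bounds first on the classical regular case.

\begin{example}\label{ex:complete}
Take $d$ arguments with $\R=\X\times\X$, so that $\delta_k(x)=k\theta(d)$. Every coordinate of $\bm F^k(\mathbf 0)$ is $U_k/U_{k+1}$, where $U_0=0$, $U_1=1$ and $U_{k+1}=U_k+dU_{k-1}$. Let $q=(1+\sqrt{1+4d})/2$. Then $q(q-1)=d$ and $q\le1+\sqrt d$, and \eqref{eq:clambda} shows that $e^{-\theta(d)}=1-1/q=d/q^2$. By induction, $U_k\le q^{k-1}$ and $|U_{k+1}^2-U_kU_{k+2}|=d^k$. Hence
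\[
g_k(x)=\frac{d^k}{U_{k+1}U_{k+2}}\ge\frac{e^{-k\theta(d)}}{1+\sqrt d}.
\]
\end{example}

\begin{proposition}\label{prop:optimal}
Let $C,\eta>0$. Each of the inequalities $G_k(x)\le Ce^{-(1+\eta)\delta_k(x)}$ and $G_k(x)\ge Ce^{-(2-\eta)\delta_k(x)}$ fails for some finite framework, some $x$ and some $k$.
\end{proposition}
\begin{proof}
The first fails in Example~\ref{ex:complete} for large $k$. For the second, take disjoint sets $A$ and $B$ with $|A|=M\ge d=|B|$, and let the attacks be all pairs in $A\times B$ and $B\times A$. For $x\in A$ we have $\delta_{2k}(x)=k(\theta(d)+\theta(M))$.

Work in any attack tree of $x$. For $j\ge1$, put $r_j=\sqrt{h_jl_j}$ and $s_j=g_j/r_j$. As $1/(1+M)\le r_j\le1$, we have $g_j\le s_j\le1+M$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality, with sums over the attackers $y$ of a node $z$,
\[
s_{j+1}(z)=r_{j+1}(z)\sum_yr_j(y)s_j(y),\qquad\frac1{r_{j+1}(z)}\ge1+\sum_yr_j(y).
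\]
Let $\sigma_j$ be the supremum of $s_j$ over the nodes of even depth. At nodes of odd depth, these relations give $s_{j+1}\le(1-r_{j+1})\sigma_j$. So, at a node $z$ of even depth,
\[
s_{j+2}(z)\le\sigma_j\,\frac{\sum_yr_{j+1}(y)\big(1-r_{j+1}(y)\big)}{1+\sum_yr_{j+1}(y)} .
\]
Put $\Lambda=e^{\theta(d/4)}$. For every real $r$, we have $\Lambda r(1-r)-r\le(\Lambda-1)^2/(4\Lambda)=1/d$. As $z$ has at most $d$ attackers, the fraction is at most $1/\Lambda$. Therefore
\[
G_{2k}(x)\le(1+M)\,e^{-(k-1)\theta(d/4)}\qquad(k\ge1).
\]
Since $\sqrt d\,\theta(d)\to1$ as $d\to\infty$, we can choose $d$ and then $M$ with $\theta(d/4)>(2-\eta)(\theta(d)+\theta(M))$. The second inequality then fails at all large even steps. \qed
\end{proof}

\subsection{Uniqueness of categoriser valuation}
We can now give the extension of \cite[Thm~2]{pu} and its converse.

\begin{theorem}[Criterion for uniqueness]\label{thm:unique}
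Let $\AF$ be finitary. If $\delta(x)=\infty$ for every $x\in\X$, then $\AF$ is well-posed. Moreover, for each $x\in\X$ the following are equivalent:
\begin{enumerate}[{\rm(a)}]
\item $\delta(x)=\infty$;
\item every attack tree of $x$ is well-posed;
\item no attack tree of $x$ has two distinct valuations.
\end{enumerate}
If $\delta(x)<\infty$, some attack tree of $x$ has two valuations that differ at the root by at least $\frac4{27}e^{-2\delta(x)}$.
\end{theorem}
\begin{proof}
The first assertion follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:env}. Assume (a), and let $T$ be an attack tree of $x$. By Lemma~\ref{lem:horizon}(ii) and (iii), $\delta^T=\infty$ at every node, so (b) follows from the first assertion. Clearly (b) implies (c). It remains to prove the last assertion, which also shows that (c) implies (a).

Let $\delta(x)<\infty$ and $\gamma=\frac4{27}e^{-2\delta(x)}$. For every $k$, Theorem~\ref{thm:lower} gives an attack tree $T_k$ with $g_k^{T_k}(o)\ge\gamma$. There are only finitely many attack chains to $x$ of each length. So we can choose infinite sets of indices $N_0\supseteq N_1\supseteq\cdots$ such that all $T_k$ with $k\in N_j$ have the same truncation at depth $j$. The union of these truncations is an attack tree $T$. Given $j$, pick $k\in N_j$ with $k\ge j$. Then
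\[
g_j^T(o)=g_j^{T_k}(o)\ge g_k^{T_k}(o)\ge\gamma .
\]
Hence $h_\infty^T(o)-l_\infty^T(o)\ge\gamma$. Let $\bm v$ equal $h_\infty^T$ at even depths and $l_\infty^T$ at odd depths, and define $\bm v'$ the other way round. Every attack joins depths of opposite parity, so both are valuations by Lemma~\ref{lem:env}. \qed
\end{proof}

By Theorem~\ref{thm:unique} and Lemma~\ref{lem:horizon}(iii), the frameworks with $\delta\equiv\infty$ form the largest class of well-posed finitary frameworks that is closed under taking attack trees. This class contains all finite frameworks, because $\delta_k\ge k\theta(\Delta)$ whenever $\Delta\ge1$ bounds the number of attackers of every argument.

Non-uniqueness also affects the ranking. Take two disjoint copies of the tree $T$ above, and put $\bm v$ on one and $\bm v'$ on the other. Either root can thus be ranked strictly above the other.

\begin{remark}\label{rem:single}
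Attack trees cannot be dropped from the converse. Take a finitary framework with $\delta(x)<\infty$; examples appear in Theorem~\ref{thm:threshold}. Give each argument with $d$ attackers $d$ further attackers, new and unattacked. The horizons of the old arguments do not increase. For $k\ge1$, the new arguments have $l_k=h_k=1$, so \eqref{eq:gap} and $d/(1+d)^2\le1/4$ give $\sup g_{k+1}\le\frac14\sup g_k$. The enlarged framework is therefore well-posed.
\end{remark}

The upper bound carries over, with the same horizon, to other semantics.

\begin{proposition}\label{prop:weighted}
Let $\AF$ be finitary and $w:\X\to[0,1]$. For each $x$, let $f_x:[0,\infty)^{\R^-(x)}\to[0,\infty)$ be non-decreasing, subadditive and positively homogeneous, with $f_x(\bm v)\le\sum_{y\in\R^-(x)}\bm v(y)$. Put $\bm F_w(\bm v)(x)=w(x)/(1+f_x(\bm v))$. Then two $k$-th iterates of $\bm F_w$, started between $\mathbf 0$ and $w$, differ at $x$ by at most $w(x)\sech\delta_k(x)$. If $\delta\equiv\infty$, then $\bm F_w$ has a unique fixed point in $[0,1]^\X$, and the iteration converges to it pointwise from every start in $[0,1]^\X$.
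\end{proposition}
\begin{proof}
With pointwise products, $\bm F_w(w\bm u)=w\tilde{\bm F}(\bm u)$, where $\tilde{\bm F}(\bm u)(x)=1/(1+f_x(w\bm u))$. The hypotheses give $|f_x(\bm u)-f_x(\bm u')|\le\sum_y|\bm u(y)-\bm u'(y)|$, so Lemma~\ref{lem:env} holds for the envelopes of $\tilde{\bm F}$. Repeat the proof of Theorem~\ref{thm:upper} with $H=f_x(wh_k)$ and $L=f_x(wl_k)$. If $\delta_{k+1}(x)=\infty$, the envelopes agree on all attackers of $x$, and $H=L$. Otherwise, multiplying \eqref{eq:each} by $w(y)$ and applying $f_x$ gives $(\cosh t-1)H\le(\cosh t+1)L+1$, which is \eqref{eq:sum}. Thus \eqref{eq:upper} holds for $\tilde{\bm F}$. The last claim follows because every value of $\bm F_w$ lies between $\mathbf 0$ and $w$. \qed
\end{proof}

This covers the weighted h-categoriser and weighted max-based semantics \cite{amgoud22}, and aggregation by $p$-norms with $p\ge1$. It does not cover the aggregators of \cite{libman} that fail to be subadditive.

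\section{Relating with the number of attack chains}
In this section, we bound the horizon by counting chains. The terms of \eqref{eq:horizon} sum to one, so they can serve as transition probabilities.

\begin{lemma}\label{lem:entropy}
Let $x$ be an argument of a finitary framework, and let $K\ge1$ satisfy $W_K(x)\ge1$. There are $b_1,\dots,b_K\in(0,\theta_1]$ with sum $\delta_K(x)$ such that
\[
W_j(x)\,c(b_1)\cdots c(b_j)\ge1\qquad(1\le j\le K).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:horizon}(i), $\delta_K(x)<\infty$. Build a random attack chain with $X_0=x$, choosing $X_i=y\in\R^-(X_{i-1})$ with probability $c(\delta_{K-i+1}(X_{i-1})-\delta_{K-i}(y))$. Only attackers with $\delta_{K-i}(y)<\infty$ can be chosen, so by \eqref{eq:horizon} this is well defined for $1\le i\le K$. The increments $t_i=\delta_{K-i+1}(X_{i-1})-\delta_{K-i}(X_i)$ lie in $(0,\theta_1]$ and sum to $\delta_K(x)$. Put $b_i=\mathbb E\,t_i$.

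The realised first $j$ steps have probability $P_j=c(t_1)\cdots c(t_j)$. So $\mathbb E[1/P_j]$ counts the chains of length $j$ that have positive probability, and it is at most $W_j(x)$. By Jensen's inequality for $\ln$ and for $\ln c$,
\[
\ln W_j(x)\ge\ln\mathbb E[1/P_j]\ge-\sum_{i\le j}\mathbb E\ln c(t_i)\ge-\sum_{i\le j}\ln c(b_i),
\]
as required. \qed
\end{proof}

\begin{theorem}[Error in terms of attack chains]\label{thm:chains}
Let $x$ be an argument of a finitary framework and $k\ge1$. If $W_k(x)=0$, then $g_k(x)=0$. Otherwise
\[
g_k(x)\le\sech\Big(k\,\theta\big(W_k(x)^{1/k}\big)\Big).
\]
In a finite framework with $m\ge1$ attacks, $g_k\le\epsilon$ everywhere as soon as $0<\epsilon<1$ and $k\ge1.04\,m^{1/4}\ln(2/\epsilon)+1$.
\end{theorem}
\begin{proof}
If $W_k(x)=0$, then $\delta_k(x)=\infty$. Otherwise, Lemma~\ref{lem:entropy} with $j=K=k$ and the concavity of $\ln c$ give $W_k(x)\,c(\delta_k(x)/k)^k\ge1$, that is, $\delta_k(x)\ge k\theta(W_k(x)^{1/k})$. In both cases, apply Theorem~\ref{thm:upper}.

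A chain to $x$ of even length $k$ is determined by its second, fourth, \dots, $k$-th attacks, so $W_k(x)\le m^{k/2}$. By \eqref{eq:theta}, $g_k(x)\le2\exp(-k\theta_1m^{-1/4})$ for even $k$. The last claim follows, since $1.04\,\theta_1>1$ and $g_k$ is non-increasing in $k$. \qed
\end{proof}

Algorithm~1 of \cite{pu} starts at $\mathbf 1=\bm F(\mathbf 0)$ and stops when consecutive iterates are within $\epsilon$. Their difference at step $k$ is exactly $g_k$, so Theorem~\ref{thm:chains} bounds its number of rounds in the maximum norm. Example~\ref{ex:complete}, where $m=d^2$, shows that $1.04$ cannot be replaced by a constant below $1$.

\begin{remark}
If a finite attack graph has spectral radius $\rho>0$, then $\max_xW_k(x)^{1/k}\to\rho$. Theorem~\ref{thm:chains} then bounds the asymptotic contraction factor by $e^{-\theta(\rho)}=1-2/(1+\sqrt{1+4\rho})$, which is the rate of \cite{sinclair}. The horizon can be much more informative. In the framework from the proof of Proposition~\ref{prop:optimal} with $d=1$, we have $\rho=\sqrt M$, whereas $\delta_{2k}\ge k\theta_1$ for every $M$.
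\end{remark}

Our last result identifies all bounds on $W_k$ that force uniqueness. Its condition has the form of the one in the Denjoy--Carleman theorem on quasi-analytic functions. We use Carleman's inequality \cite[Thm~334]{hlp}: non-negative numbers $a_k$ satisfy $\sum_k(a_1\cdots a_k)^{1/k}\le e\sum_ka_k$.

\begin{theorem}[Growth threshold for uniqueness]\label{thm:threshold}
Let $M_1,M_2,\dots\ge1$ be real numbers, and put $L_k=\inf_{j\ge k}M_j^{1/j}$.
\begin{enumerate}[{\rm(i)}]
\item Suppose that $\sum_kL_k^{-1/2}=\infty$. If an argument $x$ of a finitary framework has $W_k(x)\le M_k$ for all $k\ge1$, then $\delta(x)=\infty$. Hence all valuations agree at $x$, and the iteration converges at $x$ to a limit independent of the start.
\item Suppose that $\sum_kL_k^{-1/2}<\infty$. Then there is a finitary tree with root $o$ and $W_k(o)\le M_k$ for all $k\ge1$ that has two valuations differing at $o$.
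\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that $\delta(x)<\infty$, so that $W_K(x)\ge1$ for all $K$. Fix $K$, take $b_1,\dots,b_K$ from Lemma~\ref{lem:entropy}, and let $a_1\ge\dots\ge a_K$ be their decreasing rearrangement. For $k\le j\le K$, the lemma and \eqref{eq:theta} give
\[
\theta_1M_j^{-1/(2j)}\le(b_1\cdots b_j)^{1/j}\le(a_1\cdots a_j)^{1/j}\le(a_1\cdots a_k)^{1/k}.
\]
By Carleman's inequality,
\[
\theta_1\sum_{k=1}^K\max_{k\le j\le K}M_j^{-1/(2j)}\le e\,\delta_K(x)\le e\,\delta(x).
\]
Letting $K\to\infty$, monotone convergence gives $\theta_1\sum_kL_k^{-1/2}\le e\,\delta(x)<\infty$, a contradiction. The consequences follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:env}.

(ii) The sequence $L_k\ge1$ is non-decreasing. Put $d_k=\lfloor L_k\rfloor\ge L_k/2$, and consider the tree in which every node of depth $k-1$ has $d_k$ attackers. Its root satisfies $W_k(o)=d_1\cdots d_k\le L_k^k\le M_k$, and
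\[
\delta(o)=\sum_k\theta(d_k)\le\sqrt2\sum_kL_k^{-1/2}<\infty .
\]
By Theorem~\ref{thm:unique}, one of its subtrees containing $o$ has two valuations differing at $o$. Passing to a subtree does not increase $W_k(o)$. \qed
\end{proof}

\begin{example}
For $M_k=C^k(k!)^2$ with $C\ge1$, we have $L_k\le Ck^2$, and the series diverges. So a finitary framework is well-posed if each argument $x$ has a constant $C_x\ge1$ with $W_k(x)\le C_x^k(k!)^2$ for all $k$, however unevenly the attacks are distributed. For $M_k=(k!)^{2+\eta}$ with $\eta>0$, we have $L_k\ge(k/e)^{2+\eta}$. The series converges, and uniqueness can fail.
\end{example}

\section{Conclusion}
We introduced the horizon of an argument in a finitary framework. It bounds the error of the categoriser iteration, and it determines the exponent of the worst error over attack trees up to an optimal factor of two and an additive constant. This extends the uniqueness theorem of \cite{pu} to the largest possible class of finitary frameworks closed under taking attack trees, and it gives the exact growth threshold for uniqueness. We leave open whether a framework with $\delta(x)<\infty$ must contain a subframework, without unfolding, that is not well-posed. Theorem~\ref{thm:unique} answers this positively when the framework is a tree.

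\begin{thebibliography}{99}
\bibitem{dung} Dung, P.M.: On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. Artif. Intell. 77, 321--357 (1995)
\bibitem{andrews} Andrews, U., San Mauro, L.: Complexity in finitary argumentation (extended version). arXiv:2508.16986 (2025)
\bibitem{amgoud13} Amgoud, L., Ben-Naim, J.: Ranking-based semantics for argumentation frameworks. In: Proc. SUM (2013)
\bibitem{besnard} Besnard, P., Hunter, A.: A logic-based theory of deductive arguments. Artif. Intell. 128, 203--235 (2001)
\bibitem{cayrol} Cayrol, C., Lagasquie-Schiex, M.C.: Graduality in argumentation. J. Artif. Intell. Res. 23, 245--297 (2005)
\bibitem{pu} Pu, F., Luo, J., Zhang, Y., Luo, G.: Argument ranking with categoriser function. arXiv:1406.3877 (2014)
\bibitem{amgoud22} Amgoud, L., Doder, D., Vesic, S.: Evaluation of argument strength in attack graphs: Foundations and semantics. Artif. Intell. 302, 103607 (2022)
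\bibitem{libman} Libman, A., Oren, N., Yun, B.: Abstract weighted based gradual semantics in argumentation theory. arXiv:2401.11472 (2024)
\bibitem{bayati} Bayati, M., Gamarnik, D., Katz, D., Nair, C., Tetali, P.: Simple deterministic approximation algorithms for counting matchings. In: Proc. STOC (2007)
\bibitem{sinclair} Sinclair, A., Srivastava, P., \v{S}tefankovi\v{c}, D., Yin, Y.: Spatial mixing and the connective constant: Optimal bounds. arXiv:1410.2595 (2014)
\bibitem{bls} Bordenave, C., Lelarge, M., Salez, J.: The rank of diluted random graphs. Ann. Probab. 39, 1097--1121 (2011)
\bibitem{alberici} Alberici, D., Contucci, P.: Solution of the monomer-dimer model on locally tree-like graphs. Rigorous results. arXiv:1305.0838 (2013)
\bibitem{wall} Wall, H.S.: Analytic Theory of Continued Fractions. Van Nostrand (1948)
\bibitem{huang} Huang, X., Keller, M., Masamune, J., Wojciechowski, R.K.: A note on self-adjoint extensions of the Laplacian on weighted graphs. J. Funct. Anal. 265, 1556--1578 (2013)
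\bibitem{baloudi} Baloudi, H., Gol\'enia, S., Jeribi, A.: The adjacency matrix and the discrete Laplacian acting on forms. arXiv:1505.06109 (2015)
\bibitem{golenia} Gol\'enia, S., Schumacher, C.: The problem of deficiency indices for discrete Schr\"odinger operators on locally finite graphs. arXiv:1005.0165 (2010)
\bibitem{davies} Davies, E.B.: Large deviations for heat kernels on graphs. J. London Math. Soc. 47, 65--72 (1993)
\bibitem{hlp} Hardy, G.H., Littlewood, J.E., P\'olya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
\end{thebibliography}
\end{document}
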